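\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\AI}{\mathcal{A}_{\mathcal{I}}}
\newcommand{\Cone}{\mathcal{C}^1}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the invariant admissibility theorem\\ for nonlinear policy iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem of Lee, Park, and Choi on policy iteration (PI). The setting is an input-affine system with locally Lipschitz closed loops and a positive definite cost that is quadratic in the control. The theorem says that, on a compact sublevel set of the $\mathcal{C}^1$ value function of an admissible policy, this policy and its improvement are both invariantly admissible, and the improvement costs no more. Our proof invokes no stability theorem and no auxiliary lemma. The old policy is handled by the additivity of its cost. For the new policy, stability, attraction, and the cost bound all come from one finite-time inequality. We also reprove the two accompanying convergence theorems without their uniqueness assumption. They require a $\mathcal{C}^1$ optimal value function, together with either finite termination or a continuous PI operator and a limit that is a $\mathcal{C}^1$ value function. We add a third alternative: that the stopping test of PI is met for every tolerance.
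\end{abstract}

\end{frontmatter}

\section{Introduction}

The optimal feedback of a nonlinear control problem is determined by a Hamilton--Jacobi--Bellman (HJB) equation, which can seldom be solved directly. Policy iteration (PI), also called successive approximation, replaces it by a sequence of linear equations \cite{Leake1967,Kleinman1968,Saridis1979,Beard1997}. Each step evaluates the cost of the current policy and then minimizes the resulting Hamiltonian to obtain the next one.

For the iteration to continue, the next policy must again be admissible, that is, stabilizing with finite cost. On a bounded region this can fail, because the new trajectories may leave the region. Lee, Park, and Choi \cite{LPC} resolved this by replacing the region, at each step, with a compact sublevel set of the current value function, assumed to be $\Cone$. Their main theorem \cite[Theorem 2]{LPC} states that this set is invariant and admissible for both policies and that the cost does not increase. Their Theorem 3 iterates this statement, and their Theorems 4 and 5 give conditions for convergence.

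The proof in \cite{LPC} uses two lemmas and Young's inequality, and it applies a quoted variant of Lyapunov's theorem \cite[Theorem 4.1]{Khalil2002} once to each policy. Related results have been proved in other settings. Jiang and Jiang \cite[Theorem 3.3]{Jiang2015} work on all of $\R^n$ with proper value functions and also quote Lyapunov's theorem. Ehring, Azmi, and Haasdonk \cite[Section 3]{Ehring2025} treat bounded regions for smooth data, with a stronger notion of admissibility, through a three-part lemma on sublevel sets of Lyapunov functions. The argument closest to ours is that of Kundu and Kunisch \cite[Lemma 1 and Proposition 1]{Kundu2020}, who derive attraction and the cost bound directly. They work on $\R^n$ with a radially unbounded value function, and they address neither the invariance of a region nor Lyapunov stability.

This paper proves the whole of \cite[Theorem 2]{LPC} in three short steps (Theorem~\ref{thm:main}). Beyond calculus, it uses only the existence and continuation of solutions of differential equations. The ingredients are classical: inequality \eqref{eq:diss} below is a dissipation inequality in the sense of Willems \cite{Willems1972}, the first-exit argument is standard, and the constants in \eqref{eq:key} are those of the textbook proof of Lyapunov's theorem \cite{Khalil2002}. The simplification lies in their arrangement. The old policy needs no stability argument at all. For the new policy the cost is bounded first, after which stability and attraction reduce to the single implication \eqref{eq:key}.

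We then recover \cite[Theorems 3--5]{LPC}. For a $\Cone$ optimal value function, we also show that the values converge to it whenever the stopping test is met for every tolerance. Other convergence results assume equicontinuous gradients \cite{Kundu2020} or uniform derivative bounds \cite{Ehring2025}, or are stated for viscosity solutions \cite{Meng2024}. We use none of them, and we do not prove unconditional convergence. Finally, a scalar example compares the convergence conditions.

\section{Notations and terminology}

The domain $\D\subseteq\R^n$ of the dynamics is open and contains the origin. The symbols $\Omega$ and $\Upsilon$ denote subsets of $\D$ that contain a neighborhood of the origin. A function is \emph{positive definite} if it is continuous, zero at the origin, and positive elsewhere. For a symmetric positive definite matrix $R$, we put $\|u\|_R^2=u^TRu$. The notation $\{V\le c\}$ stands for the whole sublevel set $\{x\in\R^n:V(x)\le c\}$.

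We write $V\in\Cone(\Upsilon)$ if $V$ is finite near, and differentiable at, each point of $\Upsilon$, and $\nabla V$ is continuous on $\Upsilon$. Remark~\ref{rem:onesided} covers the reading in which derivatives on the boundary are only one-sided.

\section{Preliminaries: admissible policies and the Hamiltonian}

Consider the system and running cost
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad r(x,u)=Q(x)+\|u\|_R^2 ,
\end{equation}
where $f:\D\to\R^n$ and $g:\D\to\R^{n\times m}$ are locally Lipschitz, $f(0)=0$, and $Q$ is positive definite on $\D$. As in \cite{LPC}, the following is assumed throughout.

\begin{assumption}\label{as:lip}
For each feedback $\mu:\D\to\R^m$ under consideration, $f+g\mu$ is locally Lipschitz on $\D$.
\end{assumption}

Let $\phi(t;x_0,\mu)$ be the maximal solution of \eqref{eq:sys} from $x_0$ under $u=\mu(x)$. If it stays in a compact subset of $\D$, then it exists for all $t\ge0$ \cite[Theorem 3.3]{Khalil2002}. The region of attraction $R_A(\mu)$ consists of those $x_0$ whose solution exists in $\D$ for all $t\ge0$ and tends to $0$. All its subsets are thus feasible in the terminology of \cite{LPC}. The value function is
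\begin{equation}\label{eq:cost}
V^\mu(x_0)=\int_0^\infty r\big(\phi(t;x_0,\mu),\mu(\phi(t;x_0,\mu))\big)\,dt .
\end{equation}
We set $V^\mu(x_0)=\infty$ if $x_0\notin R_A(\mu)$ or the integral does not exist. Since $Q$ is positive definite, $V^\mu(x_0)>0$ for $x_0\ne0$.

\begin{definition}
A feedback $\mu$ is a \emph{policy} on $\Omega$ if it is continuous on $\Omega$ and $\mu(0)=0$. It is \emph{admissible}, written $\mu\in\A(\Omega)$, if in addition the origin is stable for its closed loop, $\Omega\subseteq R_A(\mu)$, and $V^\mu<\infty$ on $\Omega$. It is \emph{invariantly admissible}, written $\mu\in\AI(\Omega)$, if moreover its trajectories from $\Omega$ remain in $\Omega$.
\end{definition}

When a given policy is evaluated on a set, it is understood to be continuous on that set and along the trajectories starting there. This is tacit in \cite[Lemma 2]{LPC}. For the improved policies it will be proved.

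The Hamiltonian is $H(x,u,p)=r(x,u)+p^T(f(x)+g(x)u)$. It is quadratic in $u$, with minimizer $\nu=-\frac12R^{-1}g^T(x)p$:
\begin{equation}\label{eq:square}
H(x,u,p)=H(x,\nu,p)+\|u-\nu\|_R^2 .
\end{equation}

\section{Policy iteration with region update}

The algorithm of \cite{LPC} starts from a compact set $\Omega_0$ and a policy $\mu_0\in\A(\Omega_0)$. It repeats the following steps for $i=0,1,2,\dots$.
\begin{enumerate}
\item \emph{Policy evaluation.} Compute $V_i:=V^{\mu_i}$.
\item \emph{Policy improvement.} Take $\mu_{i+1}=-\frac12R^{-1}g^T\nabla V_i$ on $\Omega_i$.
\item \emph{Region update.} Choose $c_i>0$ with $\Omega_{i+1}:=\{V_i\le c_i\}\subseteq\Omega_i$.
\end{enumerate}
Its stopping test asks whether $\mu_{i+1}-\mu_i$ is uniformly below a given tolerance on $\Omega_{i+1}$. We study the infinite sequence obtained without stopping.

\subsection{Invariant admissibility and monotonicity}

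The main theorem concerns one step of the algorithm.

\begin{theorem}[{\cite[Theorem 2]{LPC}}]\label{thm:main}
Under Assumption~\ref{as:lip}, let $\mu\in\A(\Omega)$ and $\Upsilon\subseteq R_A(\mu)$. Then $\mu\in\A(\Upsilon)$. Suppose further that $V:=V^\mu\in\Cone(\Upsilon)$, that $\mu^+=-\frac12R^{-1}g^T\nabla V$ on $\Upsilon$, and that $K:=\{V\le c\}$, with $c>0$, is a compact subset of $\Upsilon$. Then
\begin{enumerate}
\item $\mu^+$ is a policy on $K$;
\item $\mu,\mu^+\in\AI(K)$;
\item $0<V^{\mu^+}(x)\le V^\mu(x)<\infty$ for all $x\in K\setminus\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The old policy.} For $x_0\in\Upsilon$ and $z(t)=\phi(t;x_0,\mu)$, split the cost at time $t$:
\begin{equation}\label{eq:split}
V(x_0)=\int_0^t r(z,\mu(z))\,d\tau+V(z(t)).
\end{equation}
For large $t$, the point $z(t)$ lies in $\Omega$, where $V$ is finite. Hence $\mu\in\A(\Upsilon)$. The set $K$ is a neighborhood of $0$ by continuity, and $V$ does not increase along $z$, so $\mu\in\AI(K)$. Differentiating \eqref{eq:split} at $t=0$ gives
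\begin{equation}\label{eq:eval}
H(x,\mu(x),\nabla V(x))=0,\qquad x\in\Upsilon .
\end{equation}

\emph{The new policy.} By its formula, $\mu^+$ is continuous on $K$, and $\mu^+(0)=0$ because $V$ is minimal at $0$. Since $\mu^+$ minimizes the Hamiltonian, \eqref{eq:eval} gives
\begin{equation}\label{eq:rate}
\dot V:=\nabla V^T(f+g\mu^+)\le-r(x,\mu^+(x)),\qquad x\in K .
\end{equation}
Let $x(t)=\phi(t;x_0,\mu^+)$ with $x_0\in K$. If it left $K$, then at $s=\inf\{t\ge0:V(x(t))>c\}$ we would have $x(s)\in\partial K\subseteq K\setminus\{0\}$ and $\dot V(x(s))\ge0$, contrary to \eqref{eq:rate}. So it stays in $K$, exists for all $t\ge0$, and satisfies
\begin{equation}\label{eq:diss}
V(x(t))+\int_0^t r(x,\mu^+(x))\,d\tau\le V(x_0).
\end{equation}
In particular, its total cost is at most $V(x_0)$.

\emph{Stability and attraction.} Given $\varepsilon>0$, compactness provides first $a>0$ and then $b>0$ such that, for $y\in K$,
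\[
\|y\|\ge\varepsilon\ \Longrightarrow\ V(y)\ge a,
\qquad\qquad
V(y)\ge a\ \Longrightarrow\ Q(y)\ge b .
\]
If $\|x(t)\|\ge\varepsilon$, then the nonincreasing function $V(x(\cdot))$ is at least $a$ on all of $[0,t]$. Thus \eqref{eq:diss} yields
\begin{equation}\label{eq:key}
\|x(t)\|\ge\varepsilon\ \Longrightarrow\ a+bt\le V(x_0).
\end{equation}
The last inequality fails for every $t\ge0$ when $x_0$ is close to $0$, which proves stability. It fails for every $x_0\in K$ when $t\ge c/b$, which proves attraction. Hence $\mu^+\in\AI(K)$ and $V^{\mu^+}\le V$ on $K$.
\end{proof}

\begin{remark}\label{rem:onesided}
The theorem also holds if $\mu$ is continuous on $\D$ and $V$ is only known to be $\Cone$ in the interior of $\Upsilon$, with a gradient that extends continuously to $\Upsilon$. To see this, take $t$ in \eqref{eq:split} so large that $z(t)$ is interior to $\Upsilon$. Continuous dependence on initial states then shows that $V$ is finite and continuous near each point of $\Upsilon$. Thus $G=\{V<c\}$ is open, and by \eqref{eq:split} it is dense in $K$. The proof above, applied to $G$ and the levels $c'<c$, gives $x(t)\in K$ and \eqref{eq:diss} for $x_0\in G$. By continuous dependence, both extend to all $x_0\in K$. The last step is unchanged.
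\end{remark}

To iterate the theorem we need \cite[Assumption 4]{LPC}.

\begin{assumption}\label{as:C1}
Whenever $\mu_i\in\A(\Omega_i)$, we have $V_i\in\Cone(\Omega_i)$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 3]{LPC}}]\label{thm:iter}
Under Assumptions~\ref{as:lip} and~\ref{as:C1}, for every $i\ge0$, $\mu_{i+1}$ is a policy on $\Omega_{i+1}$, both $\mu_i$ and $\mu_{i+1}$ belong to $\AI(\Omega_{i+1})$, and
\[
0<V_{i+1}\le V_i\le\dots\le V_0\qquad\text{on }\Omega_{i+1}\setminus\{0\}.
\]
\end{theorem}

\begin{proof}
If $\Omega_i$ is compact and $\mu_i\in\A(\Omega_i)$, then $\Omega_{i+1}$ is a closed subset of $\Omega_i$. So Theorem~\ref{thm:main} applies with $\Upsilon=\Omega_i$ and $K=\Omega_{i+1}$. The claim follows by induction, since the regions are nested.
\end{proof}

\subsection{Convergence analysis}

\begin{assumption}\label{as:opt}
The optimal policy $\mu^*$ belongs to $\A(\Omega_0)$, and $V^*:=V^{\mu^*}\in\Cone(\Omega_0)$. On $\Omega_0$, the HJB equation $\min_uH(x,u,\nabla V^*)=0$ holds and $\mu^*=-\frac12R^{-1}g^T\nabla V^*$.
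\end{assumption}

This is the setting of \cite[Section 3 and Assumption 5]{LPC}, with the uniqueness of the HJB solution omitted. There, uniqueness is assumed on a set containing $\Omega_0$ but is applied to solutions on smaller sets. Lemma~\ref{lem:ver} replaces that step. It is a verification argument; for related bounds in terms of the HJB residual, see \cite[Theorem 3.3]{Jiang2015} and, with the residual measured against $Q$, \cite{Liu2026}.

\begin{lemma}\label{lem:ver}
Under Assumptions~\ref{as:lip} and~\ref{as:opt}, let $W:\R^n\to[0,c]$ be continuous with $W(0)=0$, and let $a>0$ and $\eta\ge0$. Suppose that $\{a<W<c\}\subseteq\D$, and that on this open set $W$ is $\Cone$ and $H(x,u,\nabla W)\ge-\eta Q(x)$ for all $u$. Then $W\le a+(1+\eta)V^*$ on $\Omega_0$.
\end{lemma}

\begin{proof}
Let $x_0\in\Omega_0$ with $W(x_0)>a$. The function $w(t)=W(\phi(t;x_0,\mu^*))$ tends to $0$. Let $t_1$ be the first time at which $w=a$, and $t_0$ the last earlier time at which $w=w(0)$. On $(t_0,t_1)$ we have $a<w<c$, so $-\dot w\le r+\eta Q\le(1+\eta)r$ along the trajectory. Integration gives $W(x_0)-a\le(1+\eta)V^*(x_0)$.
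\end{proof}

We apply the lemma to $W_i:=\min\{V_i,c_i\}$. This function is continuous on $\R^n$, since $V_i$ is continuous at each point of the closed set $\Omega_{i+1}$ and $W_i=c_i$ outside it. Put
\[
\hat\Omega=\bigcap_{i\ge0}\Omega_i,\qquad
\delta_i=\max_{x\in\Omega_{i+1}}\|\mu_{i+1}(x)-\mu_i(x)\|_R .
\]
The stopping test is met for every tolerance exactly when $\inf_i\delta_i=0$. Part 2 of the next theorem is \cite[Theorem 4]{LPC}.

\begin{theorem}\label{thm:stop}
Under Assumptions~\ref{as:lip}--\ref{as:opt}, for each $a>0$ there is $b>0$ such that, for all $i$,
\begin{equation}\label{eq:gap}
0\le V_i-V^*\le a+c_0\delta_i^2/b\qquad\text{on }\Omega_{i+1}.
\end{equation}
Consequently:
\begin{enumerate}
\item if $\inf_i\delta_i=0$, then $V_i\to V^*$ uniformly on $\hat\Omega$;
\item if $V_k=V_{k+1}$ on $\Omega_{k+1}$, then $V_k=V^*$ and $\mu_k=\mu_{k+1}=\mu^*$ there.
\end{enumerate}
\end{theorem}

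\begin{proof}
A $\mu_i$-trajectory from $\Omega_{i+1}$ stays there and tends to $0$. Along it, the HJB equation gives $-\dot V^*\le r$. Integrating, we get $V^*\le V_i\le V_0\le c_0$ on $\Omega_{i+1}$. Next, \eqref{eq:square} and \eqref{eq:eval} give, on $\Omega_{i+1}$ and for all $u$,
\begin{equation}\label{eq:res}
H(x,u,\nabla V_i)\ge H(x,\mu_{i+1},\nabla V_i)=-\|\mu_{i+1}-\mu_i\|_R^2\ge-\delta_i^2 .
\end{equation}
Let $b>0$ be a lower bound for $Q$ on the compact set $\{a\le V_0\le c_0\}$. This set contains $\{a<W_i<c_i\}$ for every $i$. Lemma~\ref{lem:ver} with $W=W_i$ and $\eta=\delta_i^2/b$ now proves \eqref{eq:gap}. Part 1 follows because $V_i$ decreases with $i$ and $a$ is arbitrary.

For part 2, the open set $\{V_k<c_k\}$ is dense in $\Omega_{k+1}$ by \eqref{eq:split}. So $\Cone$ functions that agree on $\Omega_{k+1}$ have the same gradient there. Hence
\[
H(x,\mu_{k+1},\nabla V_k)=H(x,\mu_{k+1},\nabla V_{k+1})=0,
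\]
and $\delta_k=0$ by \eqref{eq:res}. Then \eqref{eq:gap} gives $V_k=V^*$, and comparing gradients gives $\mu_{k+1}=\mu^*$.
\end{proof}

By Theorem~\ref{thm:iter}, $V_i$ decreases on $\hat\Omega$ to a limit $\hat V$. Following \cite{LPC}, let $\Cone_{\A}(\hat\Omega)$ be the class of value functions $V^\mu$, $\mu\in\A(\hat\Omega)$, that are $\Cone$ on a set containing the $\mu$-trajectories from $\hat\Omega$. The PI operator $\T:V^\mu\mapsto V^{\mu^+}$ is taken there to map this class into itself, with $\T V_i=V_{i+1}$. Its continuity refers to uniform convergence on $\hat\Omega$, which is the notion used in the proof in \cite{LPC}.

\begin{theorem}[{\cite[Theorem 5]{LPC}}]\label{thm:conv}
Under Assumptions~\ref{as:lip}--\ref{as:opt}, suppose that $\T$ is a continuous map of $\Cone_{\A}(\hat\Omega)$ into itself and that $\hat V\in\Cone_{\A}(\hat\Omega)$. Then $V_i$ decreases to $V^*$ uniformly on $\hat\Omega$.
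\end{theorem}

\begin{proof}
As in \cite{LPC}, Dini's theorem makes the convergence $V_i\to\hat V$ uniform, so $\T\hat V=\hat V$ on $\hat\Omega$. Thus $\hat V$ is the value function of its own improved policy. By \eqref{eq:square} and \eqref{eq:eval}, $H(x,u,\nabla\hat V)\ge0$ for all $u$ in the interior of $\hat\Omega$.

On $\Omega_{i+1}$ we have $W_{i+1}\le W_i$. Outside it both functions are constant, so continuity at a boundary point extends the inequality to $\R^n$. The decreasing limit $W$ of the $W_i$ is therefore upper semicontinuous and at most $\hat c:=\lim_ic_i$. It equals the continuous function $\hat V$ on the closed set $\hat\Omega$ and equals $\hat c$ elsewhere, so it is also lower semicontinuous. Lemma~\ref{lem:ver} with $c=\hat c$, $\eta=0$, and $a\downarrow0$ gives $\hat V\le V^*$. The reverse inequality follows from \eqref{eq:gap}.
\end{proof}

\subsection{Choice of the level $c_i$}

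The level proposed in \cite{LPC} is $c_i^*=\min_{\partial\Omega_i}V_i>0$. It always satisfies the requirement of the region update. Indeed, a trajectory of finite cost from $x_0\notin\Omega_i$ reaches $\partial\Omega_i$ at a positive time, and splitting the cost at that time gives $V_i(x_0)>c_i^*$. With this choice, $\Omega_{i+1}$ touches $\partial\Omega_i$. The proof of Theorem~\ref{thm:main} covers this case because it uses the formula for $\mu^+$ only on $K$.

\section{An illustrative example}

Consider $\dot x=u$ on $\D=\R$ with $r=x^2+u^2$, so that $V^*=x^2$. Put $N(k)=\frac12(k+1/k)$. For $\mu(x)=-k(x)x$ with $k$ smooth and positive,
\[
V^\mu(x)=\int_0^x2sN(k(s))\,ds,\qquad \mu^+(x)=-N(k(x))\,x .
\]
Start from a constant gain $k_0>0$ and $\Omega_0=[-1,1]$, and use the levels $c_i^*$. Then every $\Omega_i$ equals $[-1,1]$, and the gains $k_{i+1}=N(k_i)$ tend to $1$. Hence $\delta_i\to0$, and Theorem~\ref{thm:stop} applies.

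In contrast, $\T$ is not continuous here. Choose smooth positive gains $k^{(j)}$ with $N(k^{(j)}(x))=3+\sin jx$. Their value functions $V^{(j)}$ converge uniformly on $[-1,1]$ to $3x^2$, the value function of the gain $3+\sqrt8$. The mean of $1/(3+\sin\theta)$ over a period is $1/\sqrt8$, so
\[
\T V^{(j)}\to\tfrac12\big(3+\tfrac1{\sqrt8}\big)x^2,
\qquad\text{whereas}\qquad
\T(3x^2)=\tfrac12\big(3+\tfrac13\big)x^2 .
\]
Thus Theorem~\ref{thm:stop} covers a linear-quadratic problem for which the hypothesis of Theorem~\ref{thm:conv} fails.

\section{Conclusions}

This paper derived the invariant admissibility theorem of \cite{LPC} from the additivity of the cost and one finite-time inequality, with no stability theorem or intermediate lemma. The convergence theorems of \cite{LPC} were recovered without assuming uniqueness for the HJB equation. When the iterates and the optimal value function are $\Cone$, meeting the stopping test for every tolerance was shown to imply uniform convergence on the limit region.

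\end{document}
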